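# Sample Size Exponents at Degenerate Minima of the Constant Modulus Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many samples are needed before the finite sample constant modulus (CM) cost has a local minimum within $\varepsilon$ of an isolated local minimum of the mean cost. The setting is separation of independent circular CM sources in white Gaussian noise with $p$ sensors. With a positive definite Hessian, order $\varepsilon^{-2}$ samples are known to suffice. We show that without this assumption the worst exponent of $1/\varepsilon$ is $2^{\Theta(p)}$. The lower bound uses $O(p^2)$ sources and holds at every noise level. For invertible $p\times p$ mixing matrices the exponent can still be of order at least $p^2$. For two sensors the worst exponent is exactly 6.

## 1. INTRODUCTION

The CM criterion of Godard [2] and of Treichler and Agee [3] is a standard tool for blind equalization and beamforming. Much is known about the minima of its mean cost, including their relation to Wiener receivers [4]; see the survey [5].

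Leshem and van der Veen [1] studied the cost computed from $N$ samples. They assume a positive definite Hessian at a minimum of the mean cost. Then order $1/(\delta\varepsilon^2)$ samples give a finite sample local minimum within distance $\varepsilon$, with probability $1-\delta$. They note that the singular case calls for a higher order analysis, and leave it there. Later results on nonconvex empirical risks, such as [6, 7], also assume quadratic growth at the minima.

Singular Hessians are known to slow down estimation [8], [9, Thm. 5.52], and a general quartic polynomial can be flat to exponentially high order [10]. The CM cost, however, is a very special quartic. With $p$ sources and $p$ sensors it is determined, up to a linear change of variables, by one positive definite matrix. To our knowledge, it has not been determined how flat its minima can be.

In this paper we show that the theorem of [1] has no extension to all isolated minima with a dimension-free exponent. Four sensors can require order $\varepsilon^{-30}$ samples, and eight can require order $\varepsilon^{-510}$, with more sources than sensors but an array covariance proportional to the identity. The exponent is also unbounded over square invertible mixtures. At these examples no other estimator has a better local minimax rate.

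The new part is the construction of the mixtures. The passage from flatness to sample size uses standard arguments, and our general upper bound rests on an inequality of Gwoździewicz [11].

## 2. MAIN THEOREM

We observe i.i.d. copies $x_1,\dots,x_N$ of
$$x=As+\mathbf n\in\mathbb C^p,$$
where $A\ne0$ is a $p\times d$ matrix. The sources are independent, with $|s_j|=1$ and $Es_j=Es_j^2=0$. This covers random phase signals and QPSK. The noise is independent of $s$, circular Gaussian, with covariance $\sigma^2I$ and $\sigma>0$. By SNR we mean $\|A\|_F^2/(p\sigma^2)$. The two costs are
$$J(w)=E\big(|w^*x|^2-1\big)^2,\qquad J_N(w)=\frac1N\sum_{k=1}^N\big(|w^*x_k|^2-1\big)^2 .$$

Both costs ignore the phase of $w$. Near a local minimum $w_*$ of $J$ we therefore work on the slice $\operatorname{Im}w_*^*w=0$, and call $w_*$ *isolated* if it is a strict local minimum there. Near $w_*$, local minima on the slice are local minima in $\mathbb C^p$, and the point of a phase orbit closest to $w_*$ lies on the slice.

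Let $D_N$ be the distance from $w_*$ to the set of all local minima of $J_N$. Let $N(\varepsilon,\delta)$ be the least $N$ with $\Pr(D_N\le\varepsilon)\ge1-\delta$.

**Theorem 2.1.** *Let $p\ge2$ and $0<\delta<1$, and let $\varepsilon\to0$.*

*(a) For every $A$ with $p$ rows, every $\sigma>0$ and every isolated local minimum,*
$$N(\varepsilon,\delta)\le C\,\delta^{-1}\varepsilon^{-2\cdot9^{p-1}}.$$
*For $p=2$ the exponent $2\cdot 9^{p-1}$ can be replaced by $6$.*

*(b) There is a $p\times d$ matrix $A$, with $d\le7p^2$ and $AA^*$ a multiple of $I$, such that for every $\sigma>0$ the global minimum of $J$ is unique up to phase and satisfies*
$$N(\varepsilon,\delta)\sim C\,\varepsilon^{-(2^{p+1}-2)}.$$

*(c) For every $\sigma>0$ and every positive SNR there is an invertible $p\times p$ matrix $A$ with an isolated local minimum satisfying*
$$N(\varepsilon,\delta)\sim C\,\varepsilon^{-\alpha},\qquad \alpha\ge\max(4p-2,\ c_0p^2).$$

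*Here $c_0>0$ is absolute. The constants $C>0$ depend on $A,\sigma,w_*$, and in (b) and (c) also on $\delta$.*

The proof has two stages. In this section we prove (a) and show that a minimum of order $m$ has exponent exactly $2m-2$. In Section 3 we construct minima of high order.

### 2.1 The order of a minimum

Put
$$P(w)=w^*(AA^*+\sigma^2I)w,\qquad K(w)=\|A^*w\|_4^4/P(w)^2\in[0,1).$$
Independence gives $E|w^*x|^4=2P^2-\|A^*w\|_4^4$. Hence
$$J=2P^2-2P+1-\|A^*w\|_4^4=1-\frac1{2-K}+(2-K)\rho^2,\qquad \rho=P-\frac1{2-K}.\tag{1}$$
The function $K$ depends only on the complex line through $w$. This line and $\rho$ are analytic coordinates on the slice. Isolated minima of $J$ thus correspond to strict local maxima of $K$ on projective space. At such a point $K>0$, so $P(w_*)>1/2$.

We say that a local minimum $x_0$ of a real analytic function $F$ has *order $m$* if:

- its Hessian has a one-dimensional kernel, and
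- $m$ is the least exponent for which $F(x)-F(x_0)\ge c\|x-x_0\|^m$ holds near $x_0$ with some $c>0$.

The order of a maximum is defined by changing sign. The order is unchanged by an analytic change of coordinates, or by multiplying $F-F(x_0)$ by a positive analytic function. It is also unchanged by adding an analytic term comparable to the squared norm of new variables. By (1), the functions $J$, $-K$ and $-\log K$ have minima of the same order.

To compute orders, take coordinates $(t,y)$, $t\in\mathbb R$, with the Hessian in $y$ positive definite. Minimizing locally over $y$ gives the *reduced function* $g(t)$, which is analytic by the implicit function theorem. By the Morse lemma with parameters, $F=g(t)+\|y\|^2$ after a change of $y$. The order is therefore $m$ exactly when
$$g(t)=g(0)+ct^m+O(t^{m+1}),\qquad c>0,\quad m\ge4\text{ even}.$$
In that case there are coordinates in which
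$$F=F(x_0)+t^m+\|y\|^2.\tag{2}$$
Strong convexity in $y$ also gives, along any analytic curve $(t,y(t))$ through $x_0$,
$$\nabla_yF(t,y(t))=O(t^k)\ \Longrightarrow\ g(t)=F(t,y(t))+O(t^{2k}).\tag{3}$$

### 2.2 Proof of (a)

We use the following theorem [11]. If a real polynomial $F$ of degree $k$ in $n$ variables has an isolated zero at the origin, then $|F(z)|\ge c\|z\|^{(k-1)^n+1}$ near the origin.

Apply it to
$$F(z)=K(w_*)P(w_*+z)^2-\|A^*(w_*+z)\|_4^4,\qquad z\in w_*^\perp\cong\mathbb R^{2p-2}.$$
This gives $F(z)\ge c\|z\|^\mu$ with $\mu=9^{p-1}+1$.

For $p=2$ we can take $\mu=4$. Here $z$ is a complex scalar, and $F$ has degree at most two in each of $z$ and $\bar z$. So, for a real quadratic form $Q$, a real linear form $\ell$ and a constant $b$,
$$F(z)=Q(z)+|z|^2\ell(z)+b|z|^4=|z|^4\big(Q(\zeta)+\ell(\zeta)+b\big),\qquad\zeta=z/|z|^2 .$$
The last factor is positive for large $|\zeta|$, so it equals $Q(\zeta-\zeta_0)+b'$ with $Q\ge0$. If $Q$ is definite, the factor tends to infinity. Otherwise it takes the value $b'$ at arbitrarily large $\zeta$, so $b'>0$. In both cases $F(z)\ge c|z|^4$ near zero.

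By (1), $J(w)-J(w_*)\ge c\|w-w_*\|^\mu$ on the slice near $w_*$. Let
$$Z_N=\sqrt N\,(J_N-J).$$
The coefficients of this quartic are centered, with variances independent of $N$. Its Lipschitz constant $L_N$ on a fixed ball therefore satisfies $EL_N^2\le C$.

If $L_N<c\sqrt N\varepsilon^{\mu-1}$, then $J_N>J_N(w_*)$ on the sphere of radius $\varepsilon$ in the slice, so $J_N$ has a local minimum inside. By Chebyshev's inequality this condition fails with probability at most $C/(N\varepsilon^{2\mu-2})$. ∎

### 2.3 The sample size at a minimum of order $m$

Let $w_*$ have order $m$. Use the coordinates (2) on a small closed ball $U$, and let $v=\partial w/\partial t$ at $w_*$. The vector $v$ spans the kernel of the Hessian. Since $J$ has positive curvature in the direction $w_*$, the component $v_\perp$ of $v$ orthogonal to $w_*$ is nonzero.

**Lemma 2.2.** *Fix $L$ and let $\|Z\|_{C^2(U)}\le L$. For small $\eta>0$, the function $J+\eta Z$ has a local minimum inside $U$. Every critical point $w$ of it in $U$ satisfies*
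$$\|w-w_*\|=\eta^{\frac1{m-1}}\Big(\|v\|\,\big|\partial_tZ(w_*)/m\big|^{\frac1{m-1}}+o(1)\Big)$$
*as $\eta\to0$, uniformly in $Z$.*

*Proof.* On the boundary of $U$, $J-J(w_*)$ is bounded below by a positive constant. This gives existence. A critical point satisfies
$$2y=-\eta\nabla_yZ,\qquad mt^{m-1}=-\eta\,\partial_tZ.$$
So $y=O(\eta)$ and $t=O(\eta^{1/(m-1)})$. Substituting back gives $mt^{m-1}=-\eta(\partial_tZ(w_*)+o(1))$. Finally, $w-w_*=tv+O(t^2+\|y\|)$ and $m\ge4$. ∎

**Proposition 2.3.** *At a minimum of order $m$ there is $\tau>0$ such that, with $X$ standard normal,*
$$N^{\frac1{2m-2}}D_N\ \to\ \|v\|\,\big(\tau|X|/m\big)^{\frac1{m-1}}\quad\text{in distribution.}$$
*If $\Pr(|X|>z_\delta)=\delta$, then*
$$N(\varepsilon,\delta)\sim(\tau z_\delta/m)^2\,(\|v\|/\varepsilon)^{2m-2}.\tag{4}$$

*Proof.* We have $\partial_tZ_N(w_*)=N^{-1/2}\sum_k\xi(x_k)$, where
$$\xi(x)=2\big(|w_*^*x|^2-1\big)\,x^*(w_*v^*+vw_*^*)x,\qquad E\xi=0.$$
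The polynomial $\xi$ is nonzero because $v_\perp\ne0$, and $x$ has a density. So $\tau^2=E\xi^2>0$.

The norms $\|Z_N\|_{C^2(U)}$ are bounded in probability. Lemma 2.2 with $\eta=N^{-1/2}$ and the central limit theorem give the limit law.

For fixed $N$, the event $D_N=0$ forces $\sum_k\xi(x_k)=0$, which has probability zero. Hence $N(\varepsilon,\delta)\to\infty$ as $\varepsilon\to0$. The limiting distribution function is continuous, so the distribution functions converge uniformly. It is also strictly increasing on $(0,\infty)$, and solving for its $(1-\delta)$ quantile gives (4). ∎

The slow rate cannot be avoided by using the data differently.

**Proposition 2.4.** *Let $w_*$ have order $m$ for the matrix $A$. There are a neighborhood $\mathcal U$ of its phase orbit, a constant $c>0$, and matrices $A_N=A+O(N^{-1/2})$ with the following properties for large $N$. The mean costs of $A$ and $A_N$ both have local minima in $\mathcal U$. Every estimator based on $N$ samples, under at least one of the two matrices, misses all of that matrix's minima in $\mathcal U$ by at least $cN^{-1/(2m-2)}$ with probability at least $1/4$.*

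*Proof.* We use Le Cam's two point method. Set
$$V=v_\perp w_*^*+w_*v_\perp^*,\qquad W=(I+\eta V/\sigma^2)^{1/2},\qquad A'=W^{-1}A.$$
By (1), the mean cost $J'$ of $A'$ satisfies
$$J'(Ww)=J(w)+\eta Z(w),\qquad Z=(4P-2)\,w^*Vw+2\eta\,(w^*Vw)^2.$$
Since $w_*^*Vw_*=0$,
$$\partial_tZ(w_*)=2\big(4P(w_*)-2\big)\|v_\perp\|^2\|w_*\|^2>0.$$
Also $W=I+O(\eta)$. By Lemma 2.2, $J'$ has local minima in a small fixed $\mathcal U$, all at distance of order $\eta^{1/(m-1)}$ from the orbit of $w_*$. By (2), $J$ has no local minima in $\mathcal U$ outside that orbit.

Given the sources, the data are Gaussian. By convexity, the Kullback–Leibler divergence between the two laws of the data is at most $N\|A-A'\|_F^2/\sigma^2$. This is at most $1/2$ when $\eta=c'N^{-1/2}$ with $c'$ small. Pinsker's inequality then bounds the total variation distance by $1/2$. For small $c$ the two success events are disjoint, so the two failure probabilities sum to at least $1/2$. ∎

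## 3. EXAMPLES FOR THE CM COST FUNCTION

### 3.1 More sources than sensors: order $2^p$

Let $n\ge2$. Take integers $k_0=0$, $k_1=1$ and $k_2,\dots,k_{n-1}$ such that each $k_j$ with $j\ge2$ equals $k_a+k_b$ for some $1\le a\le b<j$. The indices $a,b$ depend on $j$. On $\mathbb C^n$ define
$$f(u)=(\operatorname{Im}\bar u_0u_1)^2+\sum_{j=2}^{n-1}|u_0u_j-u_au_b|^2 .$$
Such chains are the classical source of high order contact, cf. [10].

In the chart $u_0=1$, use the coordinates $t=\operatorname{Re}u_1$ and $y=(\operatorname{Im}u_1,\ (u_j-u_au_b)_j)$. Then $f=\|y\|^2$, and $f$ vanishes exactly on the curve
$$u(t)=(t^{k_0},\dots,t^{k_{n-1}}).$$

Call a quartic form *diagonal* if it is a real combination of the $|u_i|^2|u_j|^2$. It is classical that small perturbations of $\|u\|^4$ are sums of fourth powers; see [12] for real forms and [13] for related reductions to $2\to4$ norms. We need a version with few terms and a prescribed covariance.

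**Lemma 3.1.** *Let $\Delta$ be diagonal. For small $\eta>0$ there is a matrix $B$ with $n$ rows and at most $7n^2$ columns, such that $BB^*$ is a multiple of $I$ and*
$$\|B^*u\|_4^4=2\|u\|^4-\eta\big(f(u)+\Delta(u)\big).$$

*Proof.* We average $|\ell(u)|^4$ over several finite families of linear forms $\ell$.

*Chirps*, as in [14]. Take an odd prime $r\in[n,2n]$ and $\omega=e^{2\pi i/r}$. Use the $r^2$ forms $\sum_j\omega^{\alpha j+\beta j^2}u_j$, with $\alpha,\beta\in\mathbb Z_r$. An unordered pair of residues is determined by its sum and its sum of squares. So the average is
$$S_0=2\|u\|^4-\sum_i|u_i|^4 .$$

*Pairs.* For $i<j$, the forms $u_i+\zeta u_j$ with $\zeta^3=1$ give
$$S_{ij}=|u_i|^4+4|u_i|^2|u_j|^2+|u_j|^4 .$$

*Links.* The forms $u_0\pm u_1$ give an average $T_1$, equal to $2\operatorname{Re}(\bar u_0^2u_1^2)$ plus a diagonal form. For $j\ge2$, let $\zeta$ run over the ninth roots of unity and use
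$$u_0+\zeta u_a+\zeta^2u_j\quad(a=b),\qquad u_0+\zeta u_a+\zeta^3u_b+\zeta^4u_j\quad(a<b).$$
In $\ell^2$, only the monomials $u_0u_j$ and $u_au_b$ share a power of $\zeta$. So the average $T_j$ is a positive multiple of $\operatorname{Re}(u_0u_j\bar u_a\bar u_b)$ plus a diagonal form.

Expanding $f$ shows that $-f-\Delta$ is a positive combination $\sum_j\lambda_jT_j$ plus a diagonal form. Comparing coefficients also gives
$$2\|u\|^4=\Big(1-\frac1n\Big)S_0+\frac1n\sum_{i<j}S_{ij}+\frac2n\sum_i|u_i|^4 .$$
The $S_{ij}$ and the $|u_i|^4$ span the diagonal forms. Therefore
$$2\|u\|^4-\eta(f+\Delta)=\Big(1-\frac1n\Big)S_0+\eta\sum_j\lambda_jT_j+\sum_{i<j}\kappa_{ij}S_{ij}+\sum_i\kappa_i|u_i|^4,$$
with $\kappa_{ij}=1/n+O(\eta)$ and $\kappa_i=2/n+O(\eta)$. For small $\eta$ all weights are positive. Absorbing them into the linear forms gives the columns of $B$.

It remains to adjust $BB^*$. Each family contributes a diagonal matrix to it. Without the last sum, the diagonal entries tend to a common limit $\beta_0$ as $\eta\to0$. Realize $\kappa_i|u_i|^4$ by two multiples of $u_i$. Their total power can be any number in $(\sqrt{\kappa_i},\sqrt{2\kappa_i})$. For small $\eta$ we can thus make every diagonal entry equal to $\beta_0+1.2\sqrt{2/n}$.

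The number of columns is at most $4n^2+3\binom n2+2+9(n-2)+2n\le7n^2$. ∎

*Proof of Theorem 2.1(b).* Take $n=p$ and $a=b=j-1$, so that $k_j=2^{j-1}$ for $j\ge1$. Take $\Delta=|u_{p-1}|^4$ and $A=B$. For every $\sigma$, the form $P$ is a multiple of $\|w\|^2$. So $K$ is a positive multiple of
$$2-\eta\,(f+\Delta)/\|w\|^4 .$$

If $f+\Delta=0$, then $w_{p-1}=0$, and the equations $w_0w_j=w_{j-1}^2$ force $w_{p-2}=\dots=w_1=0$. The line through $(1,0,\dots,0)$ is therefore the unique maximizer of $K$.

In the chart, $f+\Delta=\|y\|^2+|u_{p-1}|^4$. Put $k=2^{p-2}$. On $y=0$ this function equals $t^{4k}$, and its gradient in $y$ is $O(t^{3k})$. By (3) the order is $4k=2^p$. Now apply (4). ∎

### 3.2 An explicit square mixture: order $2p$

**Lemma 3.2.** *Let $\Gamma$ be a positive definite $p\times p$ matrix for which $\|q\|_4^4/(q^*\Gamma q)^2$ has a local maximum of order $m$ on projective space. Then for every $\sigma>0$ and every positive SNR, some invertible $A$ gives $J$ a minimum of order $m$.*

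*Proof.* For $\beta>1/\lambda_{\min}(\Gamma)$ put $A=\sigma(\beta\Gamma-I)^{-1/2}$ and $q=A^*w$. Then $P=\beta\,q^*\Gamma q$, so $K$ is a constant multiple of the given ratio. The SNR is $\operatorname{tr}[(\beta\Gamma-I)^{-1}]/p$, which takes every positive value as $\beta$ varies. ∎

Our choice of $\Gamma$ is suggested by Nelson's $2\to4$ hypercontractive inequality [15], in which all exponentials give equality. We discretize it by Gauss quadrature, which preserves this flat family to high order. The case $p=2$ is Bonami's two point inequality [16].

Let $H_k$ be the monic Hermite polynomials for the standard normal law, so that $EH_k^2=k!$. Let $\theta_j$ be the zeros of $H_p$ and $\pi_j>0$ the Gauss weights. Write $\langle h\rangle=\sum_j\pi_jh(\theta_j)$. This rule equals the Gaussian expectation up to degree $2p-1$. On a monic polynomial of degree $2p$ it falls short by $p!$, because $\langle H_p^2\rangle=0$.

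Every $q\in\mathbb C^p$ can be written uniquely as
$$q_j=\pi_j^{1/4}h(\theta_j),\qquad h=\sum_{k<p}h_kH_k.$$
Define $\Gamma$ by $q^*\Gamma q=\sum_{k<p}3^kk!\,|h_k|^2$. It suffices to find the order at $h=1$ of
$$F=(q^*\Gamma q)^2-\langle|h|^4\rangle$$
in the chart $h_0=1$. This function has no constant or linear part, and its quadratic part is
$$\sum_{k=1}^{p-1}k!\,\big[(2\cdot3^k-6)(\operatorname{Re}h_k)^2+(2\cdot3^k-2)(\operatorname{Im}h_k)^2\big].$$
The only null direction is $t=\operatorname{Re}h_1$.

Follow the curve $h_k=t^k/k!$, and let $e_t=e^{t\theta-t^2/2}=\sum_kt^kH_k/k!$. Since $H_p$ vanishes at the nodes, there we have
$$h=e_t-r_t,\qquad r_t=\sum_{k>p}t^kH_k/k!=O(t^{p+1}).$$
We also have
$$e_t^3=e^{3t^2}e_{3t},\qquad e_t^4=e^{6t^2}e_{4t},\qquad q^*\Gamma q=e^{3t^2}-3^pt^{2p}/p!+O(t^{2p+2}).$$

For $k<p$, exactness of the rule gives $\langle e_{3t}H_k\rangle=(3t)^k+O(t^{2p-k})$. Hence, along the curve,
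$$\partial F/\partial\operatorname{Re}h_k=4(3t)^k\,q^*\Gamma q-4\langle h^3H_k\rangle=O(t^{p+1}).$$
The derivatives in $\operatorname{Im}h_k$ vanish by conjugation symmetry. By (3), the reduced function agrees with $F$ on the curve up to $O(t^{2p+2})$.

To evaluate $F$, put $b_l=\binom{2p}l3^l$ and $\kappa=p!/(2p)!$. The two properties of the rule give
$$\langle e_{4t}\rangle=1-\kappa16^pt^{2p}+O(t^{2p+1}),\qquad\langle e_{3t}r_t\rangle=-\kappa t^{2p}\sum_{l<p}b_l+O(t^{2p+1}).$$
Substituting into $\langle h^4\rangle=e^{6t^2}\langle e_{4t}\rangle-4e^{3t^2}\langle e_{3t}r_t\rangle+O(t^{2p+2})$ yields
$$F=\kappa\Big(16^p-2b_p-4\sum_{l<p}b_l\Big)t^{2p}+O(t^{2p+1}).$$

For $1\le l\le p$ we have $b_{l-1}<b_l/3$. So the bracket exceeds $16^p-4\binom{2p}p3^p$. This equals $40$ at $p=2$. It stays positive because $\binom{2p}p3^p$ grows by a factor below $12$ at each step.

The order is therefore $2p$. Lemma 3.2 and (4) give the exponent $4p-2$. For $p=2$ we get $\Gamma\propto\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ and exponent 6, which matches part (a).

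### 3.3 Square mixtures of quadratic order

We start from a mixture with more sources than sensors whose $K$ is constant along $u(t)$. We then give every source a weak coordinate of its own. This makes the mixture invertible but destroys the flatness. The weighting of the new coordinates supplies enough parameters to restore flatness to an order proportional to $p^2$.

**Step 1: the starting mixture.** Let $r\ge2$ be an integer and let $p\ge304r^2$. Let the $k_j$ be, in increasing order, $0$ and the numbers $ir^l$ with $1\le i<r$ and $0\le l\le3$. They form a chain as in Section 3.1, with $n=4r-3$. Let $m$ be the largest even integer below $r^4$. By expansion in base $r$,
$$\text{each of }0,1,\dots,m\text{ is a sum of four of the }k_j.\tag{5}$$

Let $\Delta$ be the sum of $|u_0+\zeta u_i+\zeta'u_j|^4$ over $0\le i\le j<n$ and $\zeta^4=\zeta'^4=1$. It is unchanged when any one coordinate is multiplied by $\sqrt{-1}$, so it is diagonal.

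Apply Lemma 3.1, and append to $B$ these $8n(n+1)$ linear forms, each scaled by $\eta^{1/4}$. There are now at most $19n^2\le p$ columns. Pad with zero columns to obtain an $n\times p$ matrix $B$ with
$$\|B^*u\|_4^4=2\|u\|^4-\eta f(u).$$

Along the curve put $G(t)=\|u(t)\|^2$ and $q(t)=B^*u(t)$. Define $\psi(t)\in\mathbb C^p$ by $\psi_j=|q_j|^2q_j$. The curve is real, and
$$\sum_{\zeta,\zeta'=\pm1}\zeta\zeta'(1+\zeta u_i+\zeta'u_j)^3=24u_iu_j .$$
So there is a constant real $n^2\times p$ matrix $R$ with
$$R\psi(t)=u(t)\otimes u(t),\qquad\text{and hence}\qquad\|R\psi(t)\|^2=G(t)^2.\tag{6}$$

**Step 2: the perturbation.** Take $\lambda>0$, a real positive definite $p\times p$ matrix $H$, and a small real $\gamma$. For $(u,z)\in\mathbb C^n\times\mathbb C^p$ define
$$\widetilde K(u,z)=\frac{\|B^*u+\gamma z\|_4^4}{\big(\|u\|^2+\lambda\gamma^2|u_0|^2+z^*H^{-1}z\big)^2}.$$
Consider $F=-\log(\widetilde K/2)$ in the chart $u_0=1$, with coordinates $(t,y,z)$. Expanding in $(y,z,\gamma)$, uniformly for small $t$, gives
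$$F=\frac{\eta\|y\|^2}{2G^2}+\frac2Gz^*H^{-1}z-\frac{2\gamma}{G^2}\operatorname{Re}\psi^*z+\frac{2\lambda\gamma^2}G+O\big(\|(y,z,\gamma)\|^3\big).$$

The Hessian in $(y,z)$ is positive definite. Thus the reduced function $g$ is analytic in $(t,\gamma,H)$. The minimizer has $y=O(\gamma^2)$ and $z=\gamma H\psi/(2G)+O(\gamma^2)$, which gives
$$g=\gamma^2\,\frac{4\lambda G^2-\psi^*H\psi}{2G^3}+O(\gamma^3).\tag{7}$$
So $g/\gamma^2$ extends analytically to $\gamma=0$. Let $\mathcal T(\gamma,H)\in\mathbb R^{m+1}$ list its Taylor coefficients of degrees $0,\dots,m$ at $t=0$.

**Step 3: the choice of $H$.** By (5) and (6), as $Y$ ranges over real symmetric matrices, $(R\psi)^TY(R\psi)$ takes every value in $\mathbb R[t]/(t^{m+1})$. Since $G(0)=1$, division by $2G^3$ is invertible modulo $t^{m+1}$. The affine map $H\mapsto\mathcal T(0,H)$ therefore has surjective derivative.

Choose $Y$ with
$$(R\psi)^TY(R\psi)\equiv-t^m-\|\psi\|^2\pmod{t^{m+1}}.$$
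Fix $\lambda$ so large that $4\lambda I+Y$ is positive semidefinite, and set
$$H_0=I+R^T(4\lambda I+Y)R .$$
This matrix is positive definite. By (6), $\psi^*H_0\psi\equiv4\lambda G^2-t^m$. The term that made $H_0$ positive thus cancels in (7), and
$$\mathcal T(0,H_0)=(0,\dots,0,\tfrac12).$$

By the implicit function theorem, for each small $\gamma>0$ there is a positive definite $H$ near $H_0$ with the same value of $\mathcal T(\gamma,H)$. For this $H$,
$$g=\tfrac12\gamma^2t^m+O(t^{m+1}),$$
so $\widetilde K$ has a local maximum of order $m$.

**Step 4: removal of the extra coordinates.** The linear map $(u,z)\mapsto q=B^*u+\gamma z$ is onto $\mathbb C^p$. Split its domain into its kernel and the orthogonal complement, with respect to the positive definite form in the denominator of $\widetilde K$. With orthonormal coordinates $z'$ on the kernel, that form becomes $q^*\Gamma q+\|z'\|^2$, where $\Gamma$ is positive definite. Hence
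$$-\log\widetilde K=-\log\frac{\|q\|_4^4}{(q^*\Gamma q)^2}+2\log\Big(1+\frac{\|z'\|^2}{q^*\Gamma q}\Big).$$
At the local maximum $q\neq0$, and $z'=0$ since shrinking $z'$ would otherwise increase $\widetilde K$. In a chart that normalizes $q$, the last term is comparable to $\|z'\|^2$. So $\|q\|_4^4/(q^*\Gamma q)^2$ has a local maximum of order $m$, and Lemma 3.2 applies.

*Proof of Theorem 2.1(c).* For $p\ge1216$ take $r=\lfloor\sqrt{p/304}\rfloor$. Then (4) gives the exponent $2m-2\ge2r^4-6\ge c_0p^2$. Section 3.2 gives the exponent $4p-2$ for every $p\ge2$, and this exceeds $c_0p^2$ for $p<1216$ if $c_0$ is small. Take the better of the available examples. ∎

## 4. CONCLUSIONS

The Hessian assumption of [1] can be weakened to isolation of the minimum, but the worst exponent of $1/\varepsilon$ then rises from 2 to between $2^{p+1}-2$ and $2\cdot9^{p-1}$. When sources outnumber sensors, neither a high SNR nor a small eigenvalue spread prevents this.

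The examples are specially tuned, and we claim nothing about typical channels or about how well these minima separate the sources. The square examples are not claimed to be well conditioned. We have not determined the base of the exponential. For square invertible mixtures, the gap between $c_0p^2$ and $2\cdot9^{p-1}$ remains open.
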